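# Deciding Statistical Anonymity for Parameterized Bounded-Pass Protocols with Finite-State Participants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Automated methods for parameterized anonymity prove that two trace distributions are equal. Cryptographic protocols often promise only that an adversary's advantage is negligible. We show that this property is decidable for protocols in which a finite-valued token makes a fixed number of passes over a line or ring of arbitrarily many finite-state participants. Transition probabilities are rational, the input pairs to be compared form a regular relation, and the adversary is adaptive and computationally unbounded. Either every adversary has exponentially small advantage, or an attack described by finite automata has constant advantage on infinitely many instances. Our algorithm returns the bound or the attack. The problem is Tower-complete when the number of passes is part of the input. We also show that the threshold fraction of static corruptions for such a protocol is a computable rational, and that negligible advantage is decidable for bounded-round games over $n$-bit words with regular operations.

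## I. Introduction

An anonymity proof should hold for every number of participants. Hong, Lin, Rümmer, and Majumdar [1] obtain such proofs automatically by describing a protocol with regular relations and learning a regular probabilistic bisimulation. They identify two limitations of this approach. First, the search may diverge, and they ask for a natural class on which their learner is complete. Second, bisimilar configurations have identical trace distributions, so the method certifies only perfect secrecy. Most practical protocols leak a little, and they propose approximate equivalence as a direction for future work.

The usual cryptographic requirement is that leakage be *negligible*, that is, eventually smaller than every inverse polynomial in the parameter. Known results give little reason to expect this to be decidable. For finite probabilistic automata, one cannot decide whether some acceptance probability exceeds a threshold [2], or whether acceptance probabilities come arbitrarily close to one [3]. One also cannot decide whether the statistical distance between two finite labeled Markov chains exceeds a threshold [4].

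In this paper, we give a complete decision procedure for negligible leakage in *bounded-pass protocols*. In such a protocol, a finite-valued token sweeps a fixed number of times over $n$ finite-state participants. At every step, the adversary chooses an action based on everything observed so far. The class includes Chaum's dining cryptographers protocol [5]. Our procedure does not use the learner of [1], whose completeness we leave open.

As an illustration, consider a *noisy relay*. The first participant puts a secret bit on a hidden token. Each pair of neighbors shares a coin that equals 1 with probability $1/4$. All coins are added to the token modulo 2, and the result is published. Corrupt participants disclose the coins they share. If $h$ coins remain hidden, the two values of the secret can be distinguished with advantage $2^{-h}$. This is never zero, so no bisimulation relates the two initial configurations. Yet the advantage is exponentially small when the corrupt fraction is bounded by a constant below $1/2$, and it equals 1 when every second participant is corrupt. We show that this kind of analysis can be carried out automatically for every bounded-pass protocol.

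*Contributions.* We assume rational transition probabilities and a regular relation specifying which inputs should be indistinguishable.

Firstly, we compute from a bounded-pass protocol a regular language $W$ that governs its leakage. Each input segment outside $W$ contributes a factor below one to a bound on the advantage. Each word in $W$ can be padded, by boundedly many letters, to an input that admits an attack with constant advantage (Theorem 3).

Secondly, we deduce that negligible advantage is decidable, and that it is equivalent to exponentially small advantage (Theorem 9). The same language determines the threshold fraction of static corruptions (Theorem 10).

Thirdly, we decide negligible advantage for bounded-round games over $n$-bit words with regular operations (Theorem 11). This yields procedures for statistical uniformity, under constant lower bounds on success probability and target density, and for checking that a given regular equivalence is a bisimulation up to negligible error (Corollaries 12 and 13).

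Finally, we prove that the main problem is Tower-complete and that two nearby problems are undecidable (Section VI).

## II. Preliminaries

### A. Bounded-pass protocols

We write $\mathcal D(X)$ for the set of probability distributions on a finite set $X$.

**Definition 1.** A *$k$-pass protocol* consists of nonempty finite sets $L$ of local states, $T$ of token values, $A$ of actions, and $O$ of observations, an initial token value, and functions
$$\delta_s:T\times L\times A\to\mathcal D(T\times L\times O),\qquad s=1,\dots,k.$$
All probabilities are multiples of $1/d$ for some integer $d\ge2$.

An initial configuration is a word in $L^n$ with $n\ge1$. The token visits participants $1,\dots,n$ in odd passes and $n,\dots,1$ in even passes, keeping its value between passes. When a token with value $t$ visits a participant in state $\ell$ during pass $s$, the adversary chooses an action $a$. A triple $(t',\ell',o)$ is then drawn from $\delta_s(t,\ell,a)$. The token becomes $t'$, the local state becomes $\ell'$, and the adversary sees $o$. A trip around a ring is modeled by a forward pass followed by a silent return pass.

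The *trace* is the sequence of actions and observations. An *adversary* chooses each action from the preceding trace, as the observational adversaries of [1] do.

### B. Statistical anonymity

We identify a tuple of words of equal length with a word over the product alphabet. A relation on such words is *regular* if the corresponding language is regular. A function is regular if its graph is. Regular relations are effectively closed under first-order definitions [6].

Let $\Sigma=L\times L$. An *instance* $x\in\Sigma^+$ represents two initial configurations $x^0,x^1$. A *specification* is a regular language $E\subseteq\Sigma^+$, given by a complete deterministic finite automaton (DFA).

**Definition 2.** For $x\in E$, let
$$\operatorname{Adv}(x)=\max_{\sigma,\mathcal T}\left|\Pr\nolimits^{x^0}_\sigma(\mathcal T)-\Pr\nolimits^{x^1}_\sigma(\mathcal T)\right|,$$
where $\sigma$ ranges over adversaries and $\mathcal T$ over sets of complete traces. Put $\operatorname{Adv}(x)=0$ for $x\notin E$, and $\operatorname{Adv}_n=\max_{|x|=n}\operatorname{Adv}(x)$. The protocol is *statistically anonymous* for $E$ if $\operatorname{Adv}_n=O(n^{-i})$ for every $i$.

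Both $\sigma$ and $\mathcal T$ may depend on $x$. A randomized adversary is a mixture of deterministic ones, so we consider only deterministic adversaries.

Let $\Gamma=\Sigma\times(A\times O)^k$. A word $w\in\Gamma^*$ is a *table*. It records an instance $\iota(w)$ and a trace, with one column per participant and one row per pass. A *partial table* has blanks for visits that have not yet happened. We write $\operatorname{Tab}(\sigma,x)$ for the set of tables over $x$ whose actions are those prescribed by $\sigma$.

A *regular attack* consists of a finite automaton that computes the next action from the current partial table, and a regular set of tables that serves as the event $\mathcal T$. It applies to instances of all sizes and runs in polynomial time.

### C. A matrix presentation

We first merge the two executions. Take $\Sigma$ as the set of local states, and let the token also carry a bit $j$ and a state of the DFA for $E$. A participant applies $\delta_s$ to component $j$ of its state. In pass 1, it also feeds its initial letter to the DFA. From now on, $T$ and $\delta_s$ refer to this merged protocol. It has two initial token values $t^0,t^1$, and running it on $x$ from $t^j$ simulates the original protocol on $x^j$.

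Next, we read executions column by column, using the classical crossing-sequence construction. Let $Q=T^k$. An element of $Q$ lists the token values that cross one boundary in the $k$ passes. Given a left boundary $p$ and a right boundary $q$, put $(\mathrm{in}_s,\mathrm{out}_s)=(p_s,q_s)$ for odd $s$, and $(q_s,p_s)$ for even $s$. For a column $g=(\ell_0,a_1,o_1,\dots,a_k,o_k)$, define
$$M(g)_{pq}=\sum_{\ell_1,\dots,\ell_k}\ \prod_{s=1}^k\delta_s(\mathrm{in}_s,\ell_{s-1},a_s)(\mathrm{out}_s,\ell_s,o_s).$$
Extend $M$ to words by matrix multiplication. Then $M(w)_{pq}$ sums the products of transition probabilities over all hidden executions of the segment with table $w$ and boundaries $p,q$. Every nonzero entry of $M(w)$ is at least $d^{-k|w|}$.

Let $\alpha^j$ be the row vector indicating those $p$ with $p_1=t^j$ and $p_{s+1}=p_s$ for all even $s<k$. Let $\beta$ be the column vector indicating those $q$ for which the DFA component of $q_1$ is accepting and $q_{s+1}=q_s$ for all odd $s<k$. These equalities describe the token turning at the ends of the line.

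For $w\in\operatorname{Tab}(\sigma,x)$, the number $\alpha^jM(w)\beta$ is the probability of $w$ from $x^j$ if $x\in E$, and is zero otherwise. With $\alpha=\alpha^0-\alpha^1$ and $f(w)=\alpha M(w)\beta$, we obtain
$$\operatorname{Adv}(x)=\max_\sigma\ \frac12\sum_{w\in\operatorname{Tab}(\sigma,x)}|f(w)|.\tag{1}$$

Perfect anonymity means that $f$ is identically zero. Standard linear algebra decides this in time polynomial in the size of the matrices [7], hence exponential in the size of the protocol. Statistical anonymity requires us to control the absolute values in (1), the maximum over adaptive adversaries, and the maximum over instances.

## III. Statistical anonymity in regular languages

This section proves the following structure theorem, on which all our decision procedures rest.

**Theorem 3.** *Given a $k$-pass protocol and a regular specification $E$, one can compute a regular language $W\subseteq\Sigma^+$, a rational $c\in(0,1]$, an integer $b$, and a finite set of regular attacks with the following properties.*

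1. *If an instance $x$ contains pairwise disjoint nonempty factors $z_1,\dots,z_r$, none of which belongs to $W$, then*
$$\operatorname{Adv}(x)\le\prod_{i=1}^r\left(1-c\,d^{-k|z_i|}\right).$$
2. *For every $z\in W$, there are words $y,y'$ of length at most $b$ such that $yzy'\in E$ and one of the attacks has advantage at least $c$ on $yzy'$.*

### A. The two-state case

Consider first the noisy relay without corruptions. Its token evolves by the matrix
$$P=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix},$$
and the difference of the two initial distributions is $(1,-1)$. The all-ones matrix $K=4P-2I$ satisfies $(1,-1)P^iK=0$ for every $i$. We may therefore replace each occurrence of $P$ by $P-K/4=I/2$ without changing the difference of the output distributions. The replacement is still nonnegative, but has lost half of its mass.

This is Doeblin's classical argument for mixing. We show next that it has a converse in general: mass that cannot be removed in this way can be detected by an observer.

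### B. Cancelling probability mass

Let $\mathcal M$ be the rational span of the matrices $M(w)$, $w\in\Gamma^*$. Define
$$\mathcal N=\{K\in\mathcal M:\ \alpha M(u)KM(v)\beta=0\text{ for all }u,v\in\Gamma^*\}.$$
This is a two-sided ideal of the algebra $\mathcal M$, and $\alpha K\beta=0$ for all $K\in\mathcal N$.

By extending words until the span stops growing, we can compute a basis of $\mathcal M$. In the same way, we compute finite sets $U,V\subseteq\Gamma^*$ such that the vectors $\alpha M(u)$ with $u\in U$ span all vectors $\alpha M(w)$, and the vectors $M(v)\beta$ with $v\in V$ span all vectors $M(w)\beta$. It suffices to take $u\in U$ and $v\in V$ in the definition of $\mathcal N$, so $\mathcal N$ is computable.

Write $[K]\subseteq Q\times Q$ for the support of a matrix $K$.

**Definition 4.** Let $B\subseteq Q\times Q$. A pair $(p,q)\in B$ is *removable in $B$* if some entrywise nonnegative $K\in\mathcal N$ satisfies $[K]\subseteq B$ and $K_{pq}>0$. The other pairs of $B$ are *essential*. We denote the two sets by $\operatorname{rem}(B)$ and $\operatorname{ess}(B)$.

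We use the following form of linear programming duality.

**Proposition 5** (Tucker [8]). *For every subspace $N$ of $\mathbb Q^B$, there are nonnegative vectors $K\in N$ and $Y\in N^\perp$ such that every coordinate of $K+Y$ is positive.*

**Lemma 6.** *For each $B\subseteq Q\times Q$, one can compute*

1. *a matrix $K_B\in\mathcal N$ with entries in $[0,1]$ and support $\operatorname{rem}(B)$;*
2. *rationals $\lambda^B_{u,v}$, for $u\in U$ and $v\in V$, such that every table $w$ with $[M(w)]=B$ satisfies*
$$\sum_{(p,q)\in\operatorname{ess}(B)}M(w)_{pq}\ \le\ \sum_{u\in U,\,v\in V}\lambda^B_{u,v}\,f(uwv).\tag{2}$$

*Proof.* Identify $\mathbb Q^B$ with the matrices supported in $B$, and apply Proposition 5 to $N=\mathcal N\cap\mathbb Q^B$. Suitable $K$ and $Y$ can be found by linear programming. They are nonnegative and orthogonal, and their sum is positive, so their supports partition $B$. Every nonnegative element of $N$ is orthogonal to $Y$ and thus vanishes on $[Y]$. Hence $[K]=\operatorname{rem}(B)$ and $[Y]=\operatorname{ess}(B)$. Scale $K$ to obtain $K_B$, and scale $Y$ so that its nonzero entries are at least 1.

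On the space $\mathcal M\cap\mathbb Q^B$, consider the linear functionals
$$X\mapsto\alpha M(u)XM(v)\beta,\qquad u\in U,\ v\in V.$$
Their common kernel is $N$. The functional $X\mapsto\langle Y,X\rangle$ vanishes on $N$, so it is a linear combination of them. Let $\lambda^B_{u,v}$ be the coefficients. If $[M(w)]=B$, then $M(w)$ lies in this space, and the right side of (2) equals $\langle Y,M(w)\rangle$. This is at least the left side. ∎

Since all matrices $M(w)$ are nonnegative, $[M(ww')]$ is the relational composition of $[M(w)]$ and $[M(w')]$. A finite automaton reading $w$ can therefore determine which entries of $M(w)$ are removable.

### C. The window game

We now ask whether an adversary can keep a segment of participants away from all removable entries.

**Definition 7.** For $z\in\Sigma^+$, the *window game* $G(z)$ is a perfect-information game between Attacker and Nature. For each pass $s=1,\dots,k$:

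1. Attacker chooses the token value $\mathrm{in}_s$ entering the segment.
2. For each position of $z$, in the order of pass $s$, Attacker chooses an action and Nature then chooses an observation.
3. Nature chooses the token value $\mathrm{out}_s$ leaving the segment.

A complete play is a triple $(p,w,q)$ with $\iota(w)=z$. Attacker wins if $(p,q)\notin\operatorname{rem}([M(w)])$. Let $W$ be the set of words $z$ for which Attacker has a winning strategy.

Nature's choices are unrestricted, but Attacker wins every play with $M(w)_{pq}=0$. Suppose that we generate Nature's moves by actually running the participants of $z$. Under a fixed strategy $\sigma$ of Attacker, each play $(p,w,q)$ consistent with $\sigma$ then has probability $M(w)_{pq}$. Thus
$$\sum_{(p,w,q)\text{ consistent with }\sigma}M(w)_{pq}=1.\tag{3}$$

**Lemma 8.** *The language $W$ is effectively regular. There is also a strategy $\sigma^*$ that wins $G(z)$ for all $z\in W$ and whose moves are given by computable finite automata. These automata read the partial table and depend only on the boundary values announced so far.*

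*Proof.* Let $\tau$ be a prefix of the sequence $\mathrm{in}_1,\mathrm{out}_1,\dots,\mathrm{in}_k,\mathrm{out}_k$. Let $\operatorname{Win}_\tau$ be the set of partial tables that, together with $\tau$, form a winning position for Attacker. We consider only positions between visits, so each cell is blank or contains both an action and an observation. For each $\tau$, the well-formed partial tables form a regular language, to which we restrict throughout. We prove regularity by downward induction on $|\tau|$.

If $|\tau|=2k$, then $p$ and $q$ are fixed. The winning condition depends only on $[M(w)]$, so it is regular.

If $|\tau|=2s-1$, pass $s$ is in progress. A table whose row $s$ is complete is winning exactly when it belongs to $\bigcap_{t\in T}\operatorname{Win}_{\tau t}$. Take a DFA for this language that reads columns in the direction of pass $s$. Turn it into an alternating automaton as follows. A column filled in row $s$ is read as before. On a column blank in row $s$, the automaton chooses an action existentially, chooses an observation universally, and reads the resulting column. Its acceptance game is precisely the remainder of the pass. Alternating finite automata effectively recognize regular languages [9], so $\operatorname{Win}_\tau$ is regular.

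If $|\tau|=2s-2$ with $s\le k$, then $\operatorname{Win}_\tau$ consists of the tables in $\bigcup_{t\in T}\operatorname{Win}_{\tau t}$ whose row $s$ is blank. The empty sequence $\tau$ gives $W$.

Fix orders on $T$ and $A$. At the start of a pass, $\sigma^*$ chooses the least $t$ for which the table belongs to $\operatorname{Win}_{\tau t}$. During a pass, it chooses the least $a$ such that, for every $o$, filling the next cell with $(a,o)$ gives a table in $\operatorname{Win}_\tau$. If no such choice exists, it makes a fixed default move. These conditions are first-order definable from regular relations, hence regular. The strategy never leaves the winning positions once it starts in one. ∎

### D. Bounding the advantage

*Proof of Theorem 3(1).* Let $c_1$ be the least nonzero entry of any $K_B$, or 1 if there is none. For a nonempty table $w$, put
$$\widetilde M(w)=M(w)-d^{-k|w|}K_{[M(w)]}.$$
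Then $0\le\widetilde M(w)\le M(w)$ entrywise, and $\widetilde M(w)-M(w)\in\mathcal N$.

Cut $x$ into nonempty segments $x_1\cdots x_h$ so that every $z_i$ is one of the segments. Cut each table $w$ over $x$ accordingly into $w_1\cdots w_h$. Since $\mathcal N$ is an ideal,
$$f(w)=\alpha\,\widetilde M(w_1)\cdots\widetilde M(w_h)\,\beta.$$
Consequently,
$$|f(w)|\le\sum_{j=0,1}\alpha^j\,\widetilde M(w_1)\cdots\widetilde M(w_h)\,\beta.\tag{4}$$

Define a nonnegative value $\operatorname{val}_i$ on partial plays of $G(x_i)$. A complete play $(p,w,q)$ has value $\widetilde M(w)_{pq}$. At Attacker's turn, take the maximum over all moves. At Nature's turn, take the sum. By backward induction, the value $\nu_i$ of the empty play is the largest total $\widetilde M$-weight of the plays consistent with one strategy.

Equation (3) gives $\nu_i\le1$. If $x_i\notin W$, every strategy admits a losing play. The weight of that play has decreased by at least $c_1d^{-k|x_i|}$. Hence
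$$\nu_i\le1-c_1d^{-k|x_i|}\qquad\text{whenever }x_i\notin W.\tag{5}$$

It remains to show that these losses multiply, even though the adversary can use observations from one segment to choose actions in another. We adapt the usual proof of parallel repetition for single-prover interactive proofs [10].

Fix $j$ and an adversary $\sigma$ for the whole instance. Build a finite tree by interleaving the games $G(x_1),\dots,G(x_h)$ in the order in which the token visits their segments. The tree branches over all of Nature's moves. Attacker's moves are determined: actions are given by $\sigma$, the first entering token value is $t^j$, and every later entering value equals the most recent leaving value.

A node of the tree determines a partial play $\pi_i$ in each game. Give it the potential
$$\Phi=\prod_{i=1}^h\operatorname{val}_i(\pi_i).$$
Each move extends exactly one $\pi_i$. An Attacker move cannot increase $\Phi$. At a Nature move, $\Phi$ equals the sum of its values at the children. The sum of $\Phi$ over all leaves is therefore at most $\prod_i\nu_i$.

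Now expand
$$\sum_{w\in\operatorname{Tab}(\sigma,x)}\alpha^j\,\widetilde M(w_1)\cdots\widetilde M(w_h)\,\beta.$$
Its terms are indexed by $w$ and boundaries $p^0,\dots,p^h\in Q$ with $\alpha^j_{p^0}=\beta_{p^h}=1$. Each such tuple describes a distinct leaf, whose plays are $(p^{i-1},w_i,p^i)$, and the term equals the potential of that leaf. The whole sum is thus at most $\prod_i\nu_i$.

By (1) and (4), $\operatorname{Adv}(x)\le\prod_i\nu_i$. Inequality (5) proves the claim for any positive $c\le c_1$. ∎

### E. Constructing attacks

In the window game, Attacker chooses and sees boundary values, which a real adversary cannot do. However, there are only $|Q|^2$ pairs of boundaries, so guessing them costs a constant factor.

*Proof of Theorem 3(2).* For $p,q\in Q$, $B\subseteq Q\times Q$, $u\in U$, and $v\in V$, define an attack on instances $\iota(u)\,z\,\iota(v)$:

- At the first $|u|$ and last $|v|$ participants, play the actions recorded in $u$ and $v$, regardless of the observations.
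- At the other participants, play the action that $\sigma^*$ prescribes for the middle part of the table, pretending that the boundary values announced so far are those in $(p,q)$.
- Use the event that the final table has the form $uwv$ with $[M(w)]=B$.

These attacks are regular by Lemma 8, and there are finitely many of them.

Fix $z\in W$. Let $X_{p,q,B}$ be the set of tables $w$ over $z$ with $[M(w)]=B$ whose actions follow the second rule. Put
$$\Delta_{p,q,B,u,v}=\sum_{w\in X_{p,q,B}}f(uwv).$$
If the padded instance belongs to $E$, this is the difference between the two probabilities of the attack's event. Otherwise it is zero.

Since $\sigma^*$ wins $G(z)$, each of its plays $(p,w,q)$ of positive weight satisfies $(p,q)\in\operatorname{ess}(B)$ and $w\in X_{p,q,B}$, where $B=[M(w)]$. Equations (3) and (2) give
$$\begin{aligned}
1&\le\sum_B\ \sum_{(p,q)\in\operatorname{ess}(B)}\ \sum_{w\in X_{p,q,B}}M(w)_{pq}\\
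&\le\sum_B\ \sum_{(p,q)\in\operatorname{ess}(B)}\ \sum_{u,v}\lambda^B_{u,v}\,\Delta_{p,q,B,u,v}.
\end{aligned}$$
Hence some $|\Delta_{p,q,B,u,v}|$ is at least
$$c_2=\Bigl(1+|Q|^2\sum_{B,u,v}|\lambda^B_{u,v}|\Bigr)^{-1},$$
which does not depend on $z$. In particular, the corresponding padded instance belongs to $E$. Take $c=\min(c_1,c_2)$, and let $b$ bound the lengths of the words in $U\cup V$. ∎

## IV. Decision procedures for anonymity and uniformity

### A. Anonymity verification

**Theorem 9.** *For a bounded-pass protocol and a regular specification $E$, exactly one of the following holds.*

1. *There are an integer $m\ge1$ and a rational $\theta\in(0,1)$ such that $\operatorname{Adv}_n\le\theta^{\lfloor n/m\rfloor}$ for all $n$.*
2. *There are a rational $c>0$ and a regular attack with advantage at least $c$ on infinitely many instances in $E$.*

*One can decide which holds. In the first case, one can compute $m$ and $\theta$. In the second, one can compute $c$ and such an attack. In particular, statistical anonymity is decidable.*

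*Proof.* The two cases are incompatible. Compute $W$ and test whether it is finite.

If it is, choose $m$ larger than the length of every word in $W$. An instance of length $n$ contains $\lfloor n/m\rfloor$ disjoint factors of length $m$. Theorem 3(1) applies with $\theta=1-c\,d^{-km}$.

Otherwise, compute words with $y_1y_2^*y_3\subseteq W$ and $y_2$ nonempty. By Theorem 3(2), one of finitely many choices of attack and padding has advantage at least $c$ on infinitely many instances $y\,y_1y_2^iy_3\,y'$.

We can identify a successful choice as follows. For a fixed regular attack, the tables that follow its actions and belong to its event form a regular language. Take the product of its DFA with $M$ and sum over actions and observations. This expresses each of the two event probabilities, taken as zero outside $E$, as $\xi P^i\zeta$ for a nonnegative rational matrix $P$ and nonnegative rational vectors $\xi,\zeta$.

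Delete all states that lie on no path from the support of $\xi$ to the support of $\zeta$. Since $\xi P^i\zeta\le1$ for all $i$, the powers of $P$ are now bounded. By the Perron–Frobenius theorem, every eigenvalue of modulus one is a root of unity of order at most the dimension $D$ of $P$. Boundedness makes these eigenvalues semisimple. Thus the powers of $P^{D!}$ converge to the projection onto $\ker(P^{D!}-I)$ along the image of $P^{D!}-I$, which is computable.

We can therefore compute the limiting advantage along each residue class of $i$, for a suitable common modulus. For some choice, one of these limits is at least $c$. Return that attack and the constant $c/2$. ∎

The attack and its instances can be produced in time polynomial in $n$. For bounded-pass protocols, security against polynomial-time adversaries therefore coincides with security against unbounded ones.

We next consider static corruption. Let $C\subseteq\Sigma$ be the set of letters that mark corrupt participants. Their behavior is part of the protocol description. Call $x$ *$\gamma$-corrupt* if at most $\gamma|x|$ of its letters lie in $C$. A statistically anonymous protocol tolerates every $\gamma$, and the next theorem covers the remaining case.

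**Theorem 10.** *Suppose that a bounded-pass protocol is not statistically anonymous for the regular specification $E$. One can compute a rational $\gamma^*\in[0,1]$ such that*

1. *for every $0\le\gamma<\gamma^*$, the advantage on $\gamma$-corrupt instances of length $n$ is at most $2^{-\Omega(n)}$;*
2. *for every $\gamma>\gamma^*$, some regular attack has constant advantage on infinitely many $\gamma$-corrupt instances.*

*Proof.* The language $W$ is infinite. Take a DFA for it with useless states removed, and let $r$ be its number of states. Let $\gamma^*$ be the least proportion of letters from $C$ on a simple cycle. Decomposing a run into simple cycles and a simple path shows that every $z\in W$ has at least $\gamma^*(|z|-r)$ letters from $C$.

Given $\gamma<\gamma^*$, choose $\gamma'$ strictly between them and $m$ with $\gamma^*(m-r)\ge\gamma'm$. Cut a $\gamma$-corrupt instance of length $n$ into blocks of length $m$ and a remainder. At most $\gamma n/(\gamma'm)$ blocks belong to $W$. Hence at least $(1-\gamma/\gamma')n/m-1$ do not, and Theorem 3(1) applies.

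Given $\gamma>\gamma^*$, pump a cycle attaining $\gamma^*$. The resulting words lie in $W$, and their corrupt proportions tend to $\gamma^*$. Bounded padding does not change this limit, so Theorem 3(2) gives the attack. ∎

### B. Games over $n$-bit words

The parameter can also be a word length. A *regular $r$-round game* has a public input $x$ of length $n$ from a regular language, and a secret word $\rho$ drawn uniformly from $\Omega^n$, where $\Omega$ is a finite alphabet. In round $i$, the adversary submits $a_i\in A^n$ and receives
$$F_i(x,\rho,a_1,\dots,a_i)\in O^n,$$
where $F_i$ is a total regular function. Flags and error values are encoded as constant words.

Such functions cover loop-free programs over finitely many $n$-bit variables with bitwise operations, addition, subtraction, comparison, multiplication by constants, and conditionals.

**Theorem 11.** *Given two regular $r$-round games with the same input language, it is decidable whether their distinguishing advantage, maximized over inputs of length $n$ and adaptive adversaries, is negligible. The advantage is either exponentially small or bounded below by a positive constant for infinitely many $n$.*

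*Proof.* We simulate a game by a $2r$-pass protocol, using the decomposition of Elgot and Mezei [11]. Participant $h$ stores position $h$ of every word and draws $\rho[h]$ on its first visit. For each round $i$, fix a DFA for the graph of $F_i$.

The forward pass collects the letters of $a_i$ and gives only constant observations. The token maintains the set $S_h$ of DFA states reachable on the first $h$ input columns under some choice of output letters. Participant $h$ stores $S_{h-1}$.

The backward pass ignores actions. It starts from an accepting state in $S_n$, which exists because $F_i$ is total. Given a state in $S_h$, participant $h$ selects a predecessor in $S_{h-1}$ and a matching output letter. It emits the letter and passes on the predecessor. The emitted letters label an accepting run, so they form the value of $F_i$.

A tag in the initial local states selects one of the two games, and $E$ pairs the two tagged copies of each input. Theorem 9 now applies. ∎

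### C. Uniformity verification

A *regular sampler* takes an input $x$ of length $n$ from a regular language and evaluates a regular function $F(x,\rho)\in O^n\cup\{\bot\}$. It restarts with fresh randomness whenever the result is $\bot$. Let $Z_x\subseteq O^n$ be target sets such that the relation $y\in Z_x$ is regular.

**Corollary 12.** *Assume that there is a constant $\eta>0$ such that, for every input $x$, each trial succeeds with probability at least $\eta$ and $|Z_x|\ge\eta|O|^{|x|}$. Then it is decidable whether the total variation distance between the sampler's output and the uniform distribution on $Z_x$, maximized over inputs of length $n$, is negligible.*

*Proof.* Define two one-round games. Both draw $\rho$ and an independent uniform $y\in O^n$, and return $\bot$ if $F(x,\rho)=\bot$ or $y\notin Z_x$. Otherwise, the first returns $F(x,\rho)$ and the second returns $y$. Their distance is the distance in question multiplied by their common success probability, which lies in $[\eta^2,1]$. Apply Theorem 11. ∎

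Theorem 11 also decides whether two regular outputs $F(x,\rho)$ and $F'(x,\rho)$ are independent up to negligible error. It suffices to compare their joint distribution with that of $(F(x,\rho),F'(x,\rho'))$ for an independent $\rho'$. The marginals need not be uniform.

### D. Approximate bisimulation

For systems that run for an unbounded number of steps, we obtain a sound and decidable proof rule, though we do not claim that it is complete.

Consider a system whose configurations $s$, actions $a$, and observations $o$ are words of a common length $n$. Each step draws a fresh uniform $\rho\in\Omega^n$ and computes an observation and a successor $(o,t)=F(s,a,\rho)$, where $F$ is total and regular. Let $R$ be a regular equivalence that relates only configurations of equal length. Its *defect* $\varepsilon_n$ is the largest total variation distance between the distributions of $(o,[t]_R)$ obtained from two related configurations of length $n$ under the same action.

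**Corollary 13.** *For such $F$ and $R$, it is decidable whether $\varepsilon_n$ is negligible. If it is, related configurations can be distinguished only with exponentially small advantage in polynomially many steps.*

*Proof.* The map sending $t$ to the lexicographically least member of $[t]_R$ is first-order definable from regular relations. Hence $\varepsilon_n$ is the advantage between two regular one-round games whose inputs are the triples $(s,s',a)$ with $(s,s')\in R$. Theorem 11 decides negligibility and gives an exponential bound when it holds.

For the second claim, we use the standard coupling argument for approximate bisimulation [12]. While two executions have equal traces and related configurations, the adversary chooses the same action in both. Their next steps can be coupled to preserve these two conditions with probability at least $1-\varepsilon_n$. The advantage after $h$ steps is at most $h\varepsilon_n$. ∎

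## V. Case studies

The following examples illustrate the scope of the procedures. They are analyzed by hand, and we report no implementation.

*a) Dining cryptographers.* The token carries the coin shared with the next participant and the coin that closes the ring. A later pass emits the announcements. The specification requires equal parity and equal secrets for the observer, which is a regular condition. Theorem 9 applies to this protocol and to every bounded-pass variant with rationally biased coins, random message loss, or finite-state tampering controlled by the adversary.

*b) Noisy relay.* With at most $\gamma n$ corruptions, at least $n-1-2\gamma n$ coins remain hidden. Corrupting alternate participants exposes all of them. Theorem 10 therefore returns $\gamma^*=1/2$.

*c) Random number generation.* Let $2^{n-1}\le N<2^n$, and let $\rho$ be a uniform $n$-bit integer. Both rejection sampling and the shortcut $\rho\bmod N$ satisfy the assumptions of Corollary 12 for the target $\{0,\dots,N-1\}$. The former is uniform. The latter fails: for $N=3\cdot2^{n-2}$, an output below $2^{n-2}$ has probability $1/2$ instead of $1/3$.

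## VI. Complexity and limitations

Tower is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Completeness refers to elementary reductions. Validity of monadic second-order (MSO) sentences over nonempty finite binary words is Tower-complete [13], [14].

**Theorem 14.** *Statistical anonymity of bounded-pass protocols with regular specifications is Tower-complete when the number of passes is part of the input. For each fixed number of passes, it is elementary.*

*Proof.* The matrices and the data of Lemma 6 can be computed in elementary time. Each pass in Lemma 8 adds a bounded number of exponentials. This proves both upper bounds.

For hardness, write an MSO sentence in the form
$$\varphi=\exists X_1\forall Y_1\cdots\exists X_r\forall Y_r.\ \psi.$$
Here all variables range over sets, and $\psi$ is a Boolean combination of the usual inclusion, singleton, successor, and letter predicates. It has a DFA of elementary size.

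We construct games 0 and 1. Each first reveals a uniform word in $\{0,1,\#\}^n$. Call a nonempty binary factor between two occurrences of $\#$ a *block*. In each of $r$ further rounds, the adversary submits $X_i\in\{0,1\}^n$ and receives a fresh uniform $Y_i\in\{0,1\}^n$. At the end, game $j$ reveals $j$ if $\psi$ holds in every block, with all sets restricted to that block. Otherwise, it returns $\bot$. These are regular games of elementary size. Their advantage is the largest achievable probability that $\psi$ holds in every block.

If $\varphi$ is valid, the adversary follows a winning strategy in each block and has advantage 1.

Otherwise, let $z$ falsify $\varphi$. Fix a winning strategy of the universal player on $z$, extended arbitrarily to all histories. Divide the positions into $\lfloor n/(|z|+2)\rfloor$ disjoint slots of length $|z|+2$. Each slot independently contains $\#z\#$ with probability $3^{-|z|-2}$. In each such slot and each round, $Y_i$ agrees with the fixed strategy with probability $2^{-|z|}$, independently of the past and of the other slots. Agreement in all rounds makes $\psi$ false. The advantage is thus at most
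$$\left(1-3^{-|z|-2}\,2^{-r|z|}\right)^{\lfloor n/(|z|+2)\rfloor}.$$

The advantage is therefore negligible exactly when $\varphi$ is not valid. The translation in Theorem 11 is elementary, and Tower is closed under complement. ∎

Thus negligible leakage is much harder to decide than zero leakage. Two small changes to the question make it undecidable.

**Proposition 15.** *The following are undecidable for two-pass protocols with a single action and a regular specification:*

1. *whether $\operatorname{Adv}_n\le2^{-n-1}$ for all $n$;*
2. *whether the supremum of the advantage over instances with exactly $h$ honest participants tends to zero as $h\to\infty$.*

*Proof.* Let $\Pr(y)$ be the acceptance probability of a word $y$ in a rational probabilistic automaton. It is undecidable whether some $y$ has $\Pr(y)>1/2$ [2], and whether $\mu=\sup_y\Pr(y)$ equals 1 [3]. In both reductions, the specification pairs two copies of a word tagged with different secret bits.

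For (1), the first pass runs the automaton on the input, and each participant aborts the run with probability $1/2$. The second pass reveals the secret exactly when the run accepts. The advantage on $y$ is $2^{-|y|}\Pr(y)$. The empty word can be checked separately.

For (2), use inputs $y_1\#\cdots y_h\#$, where only the participants marked $\#$ are honest. Restart the automaton after each $\#$, and reveal the secret exactly when all runs accept. The supremum of the advantage is $\mu^h$, which tends to zero exactly when $\mu<1$. ∎

Our model has one unbounded parameter and a fixed schedule. It does not cover the crowds protocol of [1], or their multi-bit protocols when both the number of participants and the word length are unbounded. Theorem 10 makes no claim at $\gamma=\gamma^*$.

## VII. Related work

*a) Anonymity.* The closest work is [1], which treats perfect anonymity for a wider class of systems by an incomplete method. Linear algebra decides exact equivalence of finite probabilistic automata [7], and has recently been applied to parameterized quantum circuit generators [15]. Barthe, Jacomme, and Kremer [16] decide equivalence of probabilistic programs over all extensions of a finite field and study quantitative variants. Their programs use field operations, whereas ours use regular operations such as integer addition and comparison. Koutsos [17] decides derivability in a sound but incomplete proof system for computational indistinguishability. We know of no earlier complete procedure for negligible advantage in either bounded-pass protocols or regular games.

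*b) Uniformity.* Parameterized uniformity has been automated through coupling synthesis [18] and through bisimulation on reversed Markov chains [1]. Both seek exact equalities and can handle loops beyond our restart loops. Corollary 12 allows negligible bias and always terminates under its stated assumptions.

*c) Matrix products and distances.* The closest mathematical predecessor is the decidability of consensus, which asks whether all long products of given stochastic matrices have nearly equal rows [2], [19]. Its solution also depends on matrix supports. Consensus reduces to the special case of Theorem 9 in which the token runs the chain and reveals only its final state. When that state is only partly observable, different state distributions can look identical, and supports alone no longer determine the answer. The ideal $\mathcal N$ accounts for these cancellations, and the window game accounts for intermediate observations and adaptive actions. Chen and Kiefer [20] decide the opposite extreme for two fixed labeled Markov chains, namely whether their distance is one.

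## VIII. Conclusion

For bounded-pass protocols with finite-state participants, rational probabilities, and regular specifications, asymptotic leakage is governed by a computable regular language. Its finiteness decides statistical anonymity, its cycles determine the corruption threshold, and its words yield regular attacks.

Natural next steps are tree-shaped networks and asynchronous scheduling. The decidable rule of Corollary 13 could also serve as the checking step in a learner for approximate bisimulations, extending the approach of [1] to long-running protocols with imperfect secrecy.
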